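# Scaling Limits and Sharp Width Dependence of Gradient Descent for Learning a ReLU Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

When a ReLU network with $n\ge2$ neurons is trained to imitate a single neuron, its loss is known to decay like the inverse cube of time. The known bounds do not determine how the loss depends on $n$, or how the error is shared among the neurons. We answer both questions for gradient descent with step size $\eta\lesssim1/n$ from a small initialization.

- We prove that the loss after $k$ steps is $O(\min\{s^{-2},ns^{-3}\})$, where $s=n\eta k$. In the worst case over initializations, this is sharp for every width and every $s\gtrsim1$.
- For almost every initialization, the angles to the teacher converge after multiplication by $t=\eta k$, and $t^3$ times the loss converges to a limit of order $n^{-2}$. At most 25 neurons carry all but an $O(\log n/n)$ fraction of the limiting squared misalignment, whatever the width and dimension.

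For step sizes of the largest stable order $1/n$, the final loss is therefore of order $n/k^3$.

## 1 Introduction

Xu and Du (2023) showed that over-parameterization can slow down training in one of the simplest nonconvex problems,

$$
L(w)=\tfrac12\,\mathbb E\Big(\sum_{i=1}^n[w_i\cdot x]_+-[v\cdot x]_+\Big)^2,\qquad x\sim\mathcal N(0,I_d),\quad |v|=1. \tag{1.1}
$$

Convergence is geometric when $n=1$, but the loss is of order $t^{-3}$ once $n\ge2$. Their upper and lower bounds agree in the exponent of $t$, but not in their dependence on $n$. They leave open whether a thousand redundant neurons cost more than one, and whether the cubic rate holds uniformly in the width.

Linearization cannot decide this. At a minimizer with nonzero neurons, the Hessian sees only $\sum_iw_i$, and the relative motion of the neurons is driven by a cubic term. We study that motion by magnifying it in proportion to the elapsed time. This gives two results.

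- **A sharp finite-time bound.** In the time $s=n\eta k$, the best bound that is uniform in width is $s^{-2}$. The cubic rate takes over at $s\asymp n$, with a prefactor $n$ (Theorem 3.1).
- **A scaling limit.** The magnified iterates converge to a critical point of an explicit energy. Configurations that share the error among many neurons are saddles and are almost surely avoided. The worst-case prefactor $n$ is therefore also the typical one (Theorem 4.1). For two neurons, and in the plane, we compute the limit explicitly.

Section 2 fixes the setting, and Sections 3 and 4 prove the two results. Section 5 discusses their scope. Supporting lemmas are in the appendices.

### 1.1 Related Work

The case $n=1$ was studied by Tian (2017), Soltanolkotabi (2017), and Yehudai and Shamir (2020). Safran, Yehudai and Shamir (2021) showed that extra neurons destroy local strong convexity. Zhou, Ge and Jin (2021) developed a local convergence theory for over-parameterized students. The closest work is Xu and Du (2023), whose upper bound was extended to several teacher neurons by Zhu, Liu and Cevher (2025). Our decomposition of the residual and the descent direction in Lemma 3.2(b) follow Zhou, Ge and Jin, and Xu and Du. To our knowledge, no earlier work obtains matching width dependence or a limit of the rescaled iterates.

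The cubic degeneracy comes from the arc-cosine kernel (Cho and Saul, 2009). Li and Nica (2024) resolve the same degeneracy across the layers of a random network by multiplying one minus the correlation by the squared layer index. Section 4 uses this rescaling with the iteration count in place of the layer index. We also adapt two standard arguments: convergence through the Łojasiewicz inequality (Absil, Mahony and Andrews, 2005) and avoidance of strict saddles (Lee et al., 2016). Here the saddles appear only after rescaling, since the original iterates converge to a global minimum.

## 2 Background on the Over-Parameterized Neuron

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n,d\ge2$ | width, dimension | $\eta$, $\tau=n\eta$ | step sizes |
| $k$ | iteration | $t=\eta k$, $s=\tau k$ | time variables |
| $r=\sum_iw_i-v$ | error of the sum | $\theta_i$ | angle between $w_i$ and $v$ |
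| $q^\perp$ | part of $q$ orthogonal to $v$ | $\hat q$ | unit vector along $q$ |
| $1_q$ | indicator of $q\cdot x>0$ | $a^+$ | value of $a$ at the next step |

The constants $c,C>0$ are absolute unless they carry a subscript. Let $R(x)$ be the residual inside the square in (1.1), and set $g(q)=\mathbb E[R\,1_q\,x]$. Gradient descent is the iteration $w_i^+=w_i-\eta g(w_i)$.

For vectors $q,q'$ at angle $\theta$, define

$$
\kappa(q,q')=|q||q'|(\sin\theta-\theta\cos\theta),\qquad
A(q,q')=\frac{(\pi-\theta)q'+|q'|\sin\theta\,\hat q}{2\pi}.
$$

The arc-cosine formula and its derivative give

$$
L=\tfrac14|r|^2+N,\qquad N=\frac1{4\pi}\Big(\sum_{i,j}\kappa(w_i,w_j)-2\sum_i\kappa(w_i,v)\Big), \tag{2.1}
$$

$$
g(q)=\sum_jA(q,w_j)-A(q,v). \tag{2.2}
$$

Note that $|A(q,q')|\le|q'|/2$ and $|A(q,q')-q'/2|\le\theta^2|q'|$. At a minimizer with nonzero neurons, the largest Hessian eigenvalue is $n/2$, so step sizes above $4/n$ are unstable.

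We recall the known result for comparison. Our proofs do not use it.

**Theorem 2.1 (Xu and Du, 2023, informal).** *Suppose $d\gtrsim\log n$, and the Gaussian initialization and the step size are sufficiently small. With high probability, gradient descent satisfies $L\le\mathrm{poly}(n,1/\eta)\,k^{-3}$, and gradient flow satisfies $L\ge(\Gamma_1t+\Gamma_2)^{-3}$ for some $\Gamma_1,\Gamma_2$ independent of $t$.*

**Definition 2.2.** Let $\gamma\in(0,\pi/2]$ and $\sigma>0$. A run is *$(\gamma,\sigma)$-admissible* if $0<\eta\le\sigma/n$ and, for all $i$,

$$
0<|w_i(0)|\le\sigma/n,\qquad \theta_i(0)\le\pi-\gamma .
$$

A sufficiently small isotropic Gaussian initialization meets these conditions with probability $1-\delta$. If $d\ge C\log(n/\delta)$, one may take $\gamma=\pi/3$ and coordinate standard deviation at most $\sigma/(2n\sqrt d)$. In any dimension, one may take $\gamma=\delta/n$.

## 3 A Sharp Finite-Time Bound for Every Width

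A heuristic explains the two exponents. Suppose a fraction $\varrho$ of the neurons lies at angle $\theta$ from $v$ and the others are aligned. The residual has height $\varrho\theta$ on a wedge of probability $\theta$, so

$$
L\approx\varrho^2\theta^3,\qquad d\theta/ds\approx-\varrho\theta^2 .
$$

For $\varrho s\ge1$, this gives $L\approx1/(\varrho s^3)$. The slowest group is the smallest one that has had time to move, namely $\varrho=\max\{1/s,1/n\}$.

The main difficulty is to keep every individual neuron near the teacher with constants independent of $n$. Lemma 3.2(d) provides this control.

### 3.1 Precise Results

**Theorem 3.1 (Finite-Time Rate).** *For every $\gamma$ and all sufficiently small $\sigma$, depending only on $\gamma$, every admissible run satisfies*

$$
L(w(k))\le C\min\{s^{-2},\,ns^{-3}\}\qquad\text{for all }k\ge1 .
$$

*Conversely, for all $n,d\ge2$, $\eta\le\sigma/n$ and $k$ with $s\ge C$, some admissible run has $L(w(k))\ge c_\sigma\min\{s^{-2},ns^{-3}\}$.*

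Put $p_i=nw_i$, so that $p_i^+=p_i-\tau g(p_i)$. In this section we use the inner product $\langle a,b\rangle=\frac1n\sum_ia_i\cdot b_i$ and its norm $\|\cdot\|$. The gradient of $L$ in $p$ is then $g=(g(p_i))_i$.

Let $p^*$ be the projection of $p$ onto $\{(a_iv)_i:\frac1n\sum_ia_i=1\}$. Define

$$
V=\frac1n\sum_i|p_i^\perp|^2,\qquad \Theta=\max_i|p_i^\perp|,\qquad \Phi=\|p-p^*\|^2=V+(r\cdot v)^2 .
$$

Throughout, $\epsilon$ is a sufficiently small absolute constant, and $V^2/\Theta=0$ when $\Theta=0$.

**Lemma 3.2 (Local Geometry).** *If $\max_i|p_i-v|\le\epsilon$, then, with constants independent of $\epsilon$:*

- *(a) $L\ge c\,(|r|^2+V^2/\Theta)$;*
- *(b) $\langle g,p-p^*\rangle\ge L$;*
- *(c) $|g(v)|\le C\|g\|$ and $|r|\le C(\|g\|+V)$;*
- *(d) $g(p_i)\cdot(p_i-v)\ge-C\epsilon\|g\|$ for every $i$.*

*Proof.* Write $\xi=v\cdot x$ and $p_i^\perp=\ell_ie_i$, with $\ell_i\geq0$ and $e_i$ a unit vector orthogonal to $v$. Let $W_i$ be the wedge on which $p_i\cdot x$ and $\xi$ have opposite signs. Set

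$$
\omega_i=|p_i\cdot x|\,1_{W_i},\qquad \phi_i=\omega_i+|\xi|1_{W_i}.
$$

With a bar denoting the average over $i$, we have $R=(r\cdot x)1_v+\bar\omega$.

On $W_i$, the signs of $e_i\cdot x$ and $\xi$ are opposite, and $\ell_i|e_i\cdot x|=|p_i\cdot x|+(p_i\cdot v)|\xi|$. In particular,

$$
\omega_i\ge\ell_i/2\quad\text{when } e_i\cdot x\in[1,2]\text{ and }0<-\xi<\ell_i/4, \tag{3.1}
$$

and likewise with $x$ replaced by $-x$. Integrating over the independent variables $\xi$ and $e_i\cdot x$ gives

$$
b_i:=\mathbb E[\omega_i1_vx]=\alpha_iv-\beta_ie_i,\qquad
\mathbb E[\phi_i1_vx]=\alpha_i'v-\beta_i'e_i, \tag{3.2}
$$

where $0\le\alpha_i,\alpha_i'\le C\ell_i^3$ and $c\ell_i^2\le\beta_i,\beta_i'\le C\ell_i^2$.

(a) By (3.1), $\mathbb E[\bar\omega;|\xi|\le\Theta]\ge cV$. Cauchy–Schwarz gives $\mathbb E\bar\omega^2\ge cV^2/\Theta$. Since $|\bar b|\le CV$,

$$
2L=\tfrac12|r|^2+2r\cdot\bar b+\mathbb E\bar\omega^2\ge\tfrac14|r|^2-CV^2+cV^2/\Theta .
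$$

The negative term is absorbed because $\Theta\le\epsilon$.

(b) Write $p_i^*=a_iv$, where $0\le a_i\le2$. Use $\xi1_{p_i}=\xi1_v-|\xi|1_{W_i}$, then $R\ge(r\cdot x)1_v$ and (3.2), to obtain

$$
\langle g,p-p^*\rangle=2L+\frac1n\sum_ia_i\,\mathbb E[R|\xi|1_{W_i}]\ge2L-C|r|V .
$$

By (a), $|r|V\le C\sqrt\epsilon\,L$.

(c) As a function of $(p,v)$, the loss is rotation invariant and homogeneous of degree two. Its gradient in $v$ is $-g(v)$. Hence, for every skew-symmetric matrix $S$,

$$
g(v)\cdot Sv=\frac1n\sum_ig(p_i)\cdot Sp_i,\qquad g(v)\cdot v=\langle g,p\rangle-2L .
$$

Part (b) gives $L\le\epsilon\|g\|$, so $|g(v)|\le C\|g\|$. The second claim follows from $r=2g(v)-2\bar b$.

(d) We have $(g(p_i)-g(v))\cdot(p_i-v)=\mathbb E[R\phi_i]$. Substituting $r=2g(v)-2\bar b$ gives

$$
\mathbb E[R\phi_i]=2g(v)\cdot\mathbb E[\phi_i1_vx]+\frac1n\sum_j\Big(\mathbb E[\omega_j\phi_i]-2\alpha_j\alpha_i'-2\beta_j\beta_i'\,e_i\cdot e_j\Big).
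$$

Each summand is nonnegative. Indeed, if $e_i\cdot e_j\le-\frac12$, it is at least $c\ell_i^2\ell_j^2-C\ell_i^3\ell_j^3\ge0$. Otherwise, $e_i\cdot x$ and $e_j\cdot x$ both lie in $[1,2]$ with probability at least $c$. By (3.1), the summand is then at least

$$
c\,\ell_i\ell_j\min(\ell_i,\ell_j)-C\ell_i^2\ell_j^2\ge0 .
$$

Thus $g(p_i)\cdot(p_i-v)\ge-C\epsilon|g(v)|$, and (c) completes the proof. ∎

**Proposition 3.3 (Slow Phase).** *Suppose $\tau\le c$ and $\max_i|p_i-v|\le\epsilon^2$ at time zero. Then $\max_i|p_i-v|\le\epsilon$ at all times, $\sum_k\tau\|g\|\le C$, and*

$$
\Phi\le C\min\{s^{-1},ns^{-2}\},\qquad L\le C\min\{s^{-2},ns^{-3}\}.
$$

*Proof.* Consider a step at which $\max_i|p_i-v|\le\epsilon$. Cauchy–Schwarz gives $|g(p_i)|^2\le2L\le\epsilon^2$. Lemma 3.2(b) and the smoothness bound of Lemma B.1 imply

$$
\Phi^+\le\Phi-\tau L,\qquad L^+\le L-\tfrac\tau2\|g\|^2 . \tag{3.3}
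$$

Since $\Theta\le\min\{\epsilon,\sqrt{nV}\}$, Lemma 3.2(a) gives

$$
L\ge c\max\{\Phi^2/\epsilon,\ \Phi^{3/2}/\sqrt n\}. \tag{3.4}
$$

If $L=0$, the iteration has stopped. Otherwise $\|g\|\ge L/\sqrt\Phi\ge c\epsilon^{-1/4}L^{3/4}$. By (3.3) and concavity,

$$
\tau\|g\|\le C\epsilon^{1/4}\big(L^{1/4}-(L^+)^{1/4}\big).
$$

Initially $L,\Phi\le\epsilon^4$. Summing over the steps before any exit from the $\epsilon$-neighborhood gives $\sum\tau\|g\|\le C\epsilon^{5/4}$ and $\sum\tau L\le\epsilon^4$.

By Lemma 3.2(d),

$$
|p_i^+-v|^2\le|p_i-v|^2+C\epsilon\tau\|g\|+2\tau^2L .
$$

Hence $|p_i^+-v|^2\le2\epsilon^4+C\epsilon^{9/4}\le\epsilon^2$, and no exit occurs.

Finally, (3.3) and (3.4) show that each step increases $\Phi^{-1}$ by at least $c\tau$ and $\Phi^{-1/2}$ by at least $c\tau/\sqrt n$. This bounds $\Phi$. Since $L$ is nonincreasing, $\tau\lceil k/2\rceil L(k)\le\Phi(\lfloor k/2\rfloor)$, which bounds $L$. ∎

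*Proof of Theorem 3.1.* By Lemma B.2, an admissible run meets the hypothesis of Proposition 3.3 by a time $s\le C$, and its loss is bounded until then. This proves the upper bound.

For the converse, let $s\ge4$, $m=\lceil n/s\rceil\le n/2$ and $\varrho=m/n$. Fix a unit vector $e\perp v$, and let $c_1$ be the constant in Lemma B.2. Start $m$ of the vectors $p_i$ at each of $\frac\sigma2(v\pm c_1e)$, and start the others at $\frac\sigma2v$.

The reflection symmetry is preserved. Lemma B.2(a) and Proposition 3.3 keep all norms above $\sigma/4$ and all angles below $C\max(c_1,\epsilon)$. Let $a$ be the $e$-coordinate of the first group, and let $\theta$ be its angle to $v$. Formula (2.2) gives

$$
a^+=a-\frac\tau{2\pi}\big((r\cdot v)\sin^2\theta+2\varrho\theta a\big).
$$

Since $\tau\le\sigma$, the relative change of $a$ is at most $C\theta\le\frac12$. Therefore

$$
1/a^+\le1/a+C_\sigma\tau(|r|+\varrho).
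$$

The initial phase contributes at most $C$ to $\sum\tau|r|$. Afterwards, $|r|\le C(\|g\|+\varrho)$ by Lemma 3.2(c). Thus $1/a\le C_\sigma(1+\varrho s)$. Lemma 3.2(a) now gives

$$
L\ge c\varrho^2a^3\ge\frac{c_\sigma}{\varrho s^3}\ge c_\sigma\min\{s^{-2},ns^{-3}\}.\qquad∎
$$

## 4 A Scaling Limit for the Neurons

The slow example above was built by hand. We now show that almost every run eventually singles out a few slow neurons.

Write $w_i=h_iv+y_i$ with $y_i\perp v$. From now on, $|\cdot|$ also denotes the ordinary Euclidean norm on tuples. The leading part of $N$ in (2.1) is

$$
\mathcal E(h,y)=\frac1{12\pi}\Big(\sum_{i,j}h_ih_j|z_i-z_j|^3-2\sum_ih_i|z_i|^3\Big),\qquad z_i=y_i/h_i . \tag{4.1}
$$

The term $\frac14|r|^2$ keeps $y$ close to $\mathcal Y=\{y\in(v^\perp)^n:\sum_iy_i=0\}$. Let $Q$ be the orthogonal projection onto $\mathcal Y$. Heuristically $\dot y=-Q\nabla_y\mathcal E$, so $u=ty$ satisfies

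$$
\frac{du}{dt}=-\frac1t\nabla F_h(u),\qquad F_h(u)=\mathcal E(h,u)-\tfrac12|u|^2\quad(u\in\mathcal Y). \tag{4.2}
$$

Thus the late phase is governed by the stable critical points of $F_h$. The restoring force on a neuron grows sublinearly with its distance from the teacher. When many neurons share the error, one that falls slightly behind should therefore fall further behind.

### 4.1 Full Derivation

**Theorem 4.1 (Rescaled Iterates).** *Let $\gamma,\sigma$ be as in Theorem 3.1, and fix $n,d\ge2$ and $\eta\le\sigma/n$. For Lebesgue almost every admissible initialization, the limits*

$$
h_i=\lim_{k\to\infty}w_i(k)\cdot v,\qquad z_i=\lim_{k\to\infty}t\,w_i^\perp(k)/h_i
$$

*exist. Moreover, $t\theta_i\to|z_i|$, and*

$$
t^3L\to\Lambda=\frac13\sum_ih_i^2|z_i|^2,\qquad \frac1{13n^2}\le\Lambda\le\frac C{n^2}.
$$

*If the neurons are ordered so that $|z_1|\ge|z_2|\ge\cdots$, then*

$$
\tfrac12\le|z_1|\le C,\qquad |z_m|\le\frac C{\sqrt{nm}}\quad\text{for }26\le m\le n .
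$$

In particular, the first 25 terms contribute a fraction $1-O(\log n/n)$ of the sum defining $\Lambda$.

**Corollary 4.2 (Explicit Limits).** *For the runs of Theorem 4.1:*

- *(a) If $n=2$, then $t\,\angle(w_1,w_2)\to2\pi$ and $\Lambda=\frac{8\pi^2}3h_1^2h_2^2$.*
- *(b) If $d=2$ and $n,\gamma$ are fixed, then as $\sigma\to0$ the profile $(z_i)$ tends to $(\pi,-\pi,0,\dots,0)$ up to relabeling, and $\Lambda\to2\pi^2/(3n^2)$.*

We first prove convergence, then exclude saddles, and finally examine the stable critical points. In the next two lemmas only, $O(\cdot)$ may depend on $n,d,\eta$.

**Lemma 4.3 (Convergence).** *For every admissible run, $h(k)\to h$ and $ty(k)\to u$, where $u$ is a critical point of $F_h$. Furthermore,*

$$
\sum_ih_i=1,\qquad |nh_i-1|\le\epsilon,\qquad |u|\le C/n,\qquad t^3L\to|u|^2/3 .
$$

*Proof.* Since $n|y|^2\le\Phi$, Proposition 3.3 gives $|y|\le C/(nt)$ for large $k$. By (2.1) and Lemma B.3,

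$$
r^+=(1-\tau/2)r+O(k^{-2}).
$$

Hence $r=O(k^{-2})$. It follows that $y-Qy=O(k^{-2})$ and $h(k+1)-h(k)=O(k^{-2})$. Thus $h(k)=h+O(k^{-1})$, and $h$ has the stated properties.

The projection $Q$ annihilates the $y$-gradient of $\frac14|r|^2$. Lemma B.3 therefore gives

$$
Qy^+=Qy-\eta\,Q\nabla_y\mathcal E(h,Qy)+O(k^{-3}).
$$

Put $u_k=\eta k\,Qy(k)$. Since $\nabla_y\mathcal E$ is homogeneous of degree two in $y$,

$$
u_{k+1}=u_k-\tfrac1k\nabla F_h(u_k)+O(k^{-2}).
$$

The function $F_h$ is $C^2$ and semialgebraic. By Lemma A.2, $u_k$ converges to a critical point $u$. Finally, $t^3L\to\mathcal E(h,u)$, and Euler's identity at a critical point gives $3\mathcal E(h,u)=|u|^2$. ∎

**Lemma 4.4 (Saddles Are Avoided).** *For almost every admissible initialization, $\nabla^2F_h(u)\succeq0$ on $\mathcal Y$. In particular, $u\ne0$.*

*Proof.* Fix a pair $(h^*,u^*)$, with $h^*_i>0$, at which $Q\nabla_y^2\mathcal E\,Q$ has smallest eigenvalue $\lambda<1$ on $\mathcal Y$. Let $E$ be its eigenspace. Choose $\lambda'\in(\lambda,1]$ no larger than any other eigenvalue.

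For small $\zeta$ and large $K$, let $Z$ be the Borel set of states at step $K$ from which $(h(k),ty(k))$ stays in the open $\zeta$-ball around $(h^*,u^*)$ for all $k\ge K$. We show that $Z$ is null.

The difference $\delta$ between two such trajectories satisfies

$$
\delta^+=(I-\tfrac\tau2\Pi-\eta H)\delta .
$$

Here $\Pi$ replaces each neuron by the average of all neurons, and $H$ is the mean of $\nabla^2N$ on the segment between the two states. By Lemma B.3,

$$
\eta H_{yy}=\frac{\nabla_y^2\mathcal E(h^*,u^*)+O(\zeta+K^{-1})}k,\qquad \eta H_{yh},\ \eta H_{hh}=O(k^{-2}).
$$

Let $a_1,a_2,a_3$ be the norms of the components of $\delta_y$ in $E$, $\mathcal Y\cap E^\perp$ and $\mathcal Y^\perp$. Let $a_4=|\delta_h|$. Suppose that at step $k$,

$$
a_2\le a_1,\qquad a_3\le a_1/\sqrt K,\qquad a_4\le ka_1/K . \tag{4.3}
$$

Then, for some $\nu=O(\zeta+K^{-1/2})$,

$$
a_1^+\ge\Big(1-\frac{\lambda+\nu}k\Big)a_1,\qquad a_2^+\le\Big(1-\frac{\lambda'-\nu}k\Big)a_1,
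$$

$$
a_3^+\le\Big(1-\frac\tau2+\nu\Big)\frac{a_1}{\sqrt K},\qquad a_4^+\le\big(1+O(k^{-2})\big)\frac{ka_1}K .
$$

For $\zeta$ small and $K$ large, these bounds imply (4.3) at step $k+1$. The last condition uses $\lambda+\nu<1$.

Suppose two points of $Z$ differ by a nonzero vector in $E$. Then (4.3) holds forever, and $ka_1\to\infty$. This contradicts $\delta_y=O(1/k)$. Each line parallel to a fixed nonzero vector of $E$ therefore meets $Z$ at most once, so $Z$ is null by Fubini's theorem.

Countably many of these $\zeta$-balls cover all the unstable pairs. A run with an unstable limit belongs, at some large step $K$, to one of the corresponding sets $Z$. By Lemma B.1, the initial points of such runs form a null set. The last claim follows from $\nabla^2F_h(0)=-I$. ∎

Now write $u_i=h_iz_i$ and $X_i=z_i\cdot x$. Let $c_3=1/\mathbb E|G|^3$ for $G\sim\mathcal N(0,1)$, and define

$$
J_{ij}=c_3\,\mathbb E\big[|X_i|\min(|X_i|,|X_j|)^2;\ X_iX_j>0\big],\qquad
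D_i=\frac1\pi\sum_jh_jJ_{ij}.
$$

Note that $J_{ii}=|z_i|^3$. Also set $\beta=\sum_jh_ju_j$ and $H_2=\sum_jh_j^2$.

**Lemma 4.5 (Stable Profiles).** *Let $h_i>0$ with $\sum_ih_i=1$. If $u$ is a critical point of $F_h$ with $\nabla^2F_h(u)\succeq0$, then $\sum_ih_iD_i\ge|u|^2/3$, and for every $i$,*

$$
D_i\le\frac2\pi h_i|z_i|^3+(h_i-H_2)h_i|z_i|^2-(1-h_i)\,\beta\cdot z_i . \tag{4.4}
$$

*Proof.* Introduce the potential

$$
U(z)=\frac1{6\pi}\Big(\sum_jh_j|z-z_j|^3-|z|^3\Big).
$$

Then $\nabla_{y_i}\mathcal E=\nabla U(z_i)$, so criticality says that $\nabla U(z_i)-u_i$ is independent of $i$. The pair terms cancel in $\sum_ih_i\nabla U(z_i)$, leaving $\nabla U(0)$. Consequently,

$$
\nabla U(z_i)-\nabla U(0)=u_i-\beta . \tag{4.5}
$$

Since $\sum_jh_jX_j=0$, for $a\ge0$ we have $\sum_jh_j|a-X_j|-a=2\sum_jh_j(X_j-a)_+$. Combine this and its mirror image with $|z|^3=c_3\mathbb E|z\cdot x|^3$. For $\lambda\ge0$, we obtain

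$$
q_i(\lambda):=\frac{d^2}{d\lambda^2}U(\lambda z_i)=\frac{2c_3}\pi\sum_jh_j\,\mathbb E\big[X_i^2(|X_j|-\lambda|X_i|)_+;\ X_iX_j>0\big].
$$

This function is nonincreasing. Let $P_i=\int_0^1q_i(\lambda)\,d\lambda$. Equation (4.5), monotonicity and direct integration give, respectively,

$$
P_i=h_i|z_i|^2-\beta\cdot z_i,\qquad q_i(0)\ge P_i,\qquad q_i(1)=P_i-D_i . \tag{4.6}
$$

On the event $X_iX_j>0$, let $a\ge b$ be the two values $|X_i|,|X_j|$. Apart from the common factor $c_3h_ih_j/\pi$, the ordered pairs $(i,j)$ and $(j,i)$ together contribute $3ab^2-b^3$ to $\sum h_iP_i$. They contribute $ab^2+b^3$ to $\sum h_iD_i$. Hence

$$
3\sum_ih_iD_i\ge\sum_ih_iP_i=|u|^2 .
$$

For (4.4), move neuron $i$ outward and recenter all the neurons:

$$
\delta z_j=(1_{\{j=i\}}-h_i)z_i,\qquad \delta u_j=h_j\,\delta z_j .
$$

Then $\delta u\in\mathcal Y$ and $|\delta u|^2=h_i^2|z_i|^2(1-2h_i+H_2)$. The common shift does not affect the first sum in (4.1). Differentiating twice gives

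$$
\nabla_y^2\mathcal E[\delta u,\delta u]=h_iq_i(1)+\frac2\pi h_i^2|z_i|^3-h_i^2q_i(0).
$$

By stability, this is at least $|\delta u|^2$. Substituting (4.6) and dividing by $h_i$ yields (4.4). ∎

*Proof of Theorem 4.1.* Lemma 4.3 gives the limits and the upper bounds on $\Lambda$ and $|z_1|$. By Lemma 4.4, we may assume that $u\ne0$ and that Lemma 4.5 applies. We will use

$$
|h_i-H_2|\le2\epsilon/n,\qquad \beta=\sum_j(h_j-1/n)u_j .
$$

*At least one neuron is slow.* Multiply (4.4) by $h_i$ and sum over $i$. Since $\sum_iu_i=0$,

$$
\frac{|u|^2}3\le\frac2\pi|z_1||u|^2+\frac{2\epsilon}n|u|^2+|\beta|^2 .
$$

Here $|\beta|^2\le\epsilon^2|u|^2/n$. Therefore $|z_1|\ge\pi/6-\pi\epsilon\ge\frac12$, and $\Lambda\ge h_1^2/12\ge1/(13n^2)$.

*Few neurons are slow.* Fix $m\ge26$ with $z_m\ne0$. For $i,j\le m$, put $G_i=\hat z_i\cdot x$ and

$$
M_{ij}=c_3\mathbb E[\min(|G_i|,|G_j|)^3;\ G_iG_j>0]=6c_3\int_0^\infty a^2\,\mathbb P(G_i>a,\ G_j>a)\,da .
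$$

Then $M_{ii}=1$, and $J_{ij}\ge|z_i|^3M_{ij}$ whenever $j\le i$. Apply Jensen's inequality to the square of $\#\{i\le m:G_i>a\}$. This gives $\sum_{i,j\le m}M_{ij}\ge\mu m^2$, where $\mu$ is the value of $M_{ij}$ for independent Gaussians. In polar coordinates,

$$
\mu=\frac{\int_0^{\pi/4}\sin^3\varphi\,d\varphi}{\int_0^{\pi/2}\sin^3\varphi\,d\varphi}=1-\frac{5\sqrt2}8,\qquad\text{so}\qquad 26\mu>3 .
$$

Let $S=\sum_j|z_j|$, so that $|\beta|\le2\epsilon S/n^2$. In (4.4), subtract the term $j=i$, discard the terms $j>i$, and divide by $|z_i|^3/(\pi n)$. For $i\le m$, the result is

$$
(1-\epsilon)\sum_{j<i}M_{ij}\le1+\epsilon+\frac{CS}{n|z_m|^2}.
$$

Averaging over $i\le m$ gives

$$
\frac{\mu m-1}2\le\frac{1+\epsilon}{1-\epsilon}+\frac{CS}{n|z_m|^2}.
$$

Since $26\mu>3$ and $\epsilon$ is small, $|z_m|\le C\sqrt{S/(nm)}$. This also holds trivially if $z_m=0$. Summing over $m\ge26$ gives $S\le25|z_1|+C\sqrt S$. Hence $S\le C$, which completes the proof. ∎

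*Proof of Corollary 4.2.* (a) Let $D=|z_1-z_2|$. Since $h_1z_1+h_2z_2=0$,

$$
|u|^2=2h_1^2h_2^2D^2,\qquad \mathcal E=h_1^2h_2^2D^3/(3\pi).
$$

The identity $|u|^2=3\mathcal E$ and $u\ne0$ force $D=2\pi$.

(b) As $\sigma\to0$, Lemma B.2 allows $\epsilon\to0$, so $h_i\to1/n$. The profiles are bounded, and criticality and stability are closed conditions. It therefore suffices to classify the stable critical points with equal masses. In that case $\beta=0$, the $z_i$ are scalars, and both signs occur.

For $a\ge0$, we have $U''(a)=\frac2{\pi n}\sum_j(z_j-a)_+$. This decreases strictly on $[0,\max_jz_j]$. By (4.5), its average on $[0,z_i]$ is $1/n$ for every positive $z_i$. All positive $z_i$ therefore share one value $z$, and $U''(z)=0$.

If two neurons had this value, moving them apart symmetrically would give zero second variation of $\mathcal E$, contradicting stability. So exactly one does, and (4.5) reads $z^2/(\pi n)=z/n$. Thus $z=\pi$. The negative side is identical. ∎

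## 5 Discussion

**The Cost of Width.** With $\eta\asymp1/n$, reaching loss $\delta$ takes $O(\min\{\delta^{-1/2},(n/\delta)^{1/3}\})$ steps. For almost every admissible initialization, the second expression is the true order as $\delta\to0$. Additional neurons continue to slow training, although the width-free bound $\delta^{-1/2}$ limits the damage.

**Loss of Symmetry.** The exceptional null set in Theorem 4.1 is necessary. If the neurons start as two equal groups of identical copies, the run is a width-two run with step size $n\eta/2$. Generically it then has $\Lambda\asymp n^{-3}$. Almost every small perturbation of this initialization increases the final loss by a factor of order $n$. The added error sits on a vanishing fraction of the neurons, so a weak limit of the rescaled empirical distribution does not record it.

**Remaining Questions.** We have not classified the stable profiles when $n,d\ge3$, and we do not expect 25 to be optimal. The lower bound in Theorem 3.1 concerns the worst initialization, while Theorem 4.1 does not say how soon a random run reaches its limit. Both results use the population loss and fixed output weights. Stochastic gradients and trained output weights require a separate analysis.

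## A Background on Convergence of Gradient Iterations

We use the following special case of a result of Bolte, Daniilidis and Lewis (2007).

**Theorem A.1 (Łojasiewicz Inequality).** *Let $F$ be a $C^1$ semialgebraic function on a Euclidean space. For every $\bar u$, there are $\vartheta\in[\frac12,1)$ and $B<\infty$ such that $|F(u)-F(\bar u)|^\vartheta\le B|\nabla F(u)|$ near $\bar u$.*

**Lemma A.2.** *Let $F$ be $C^2$ and semialgebraic. A bounded sequence satisfying $u_{k+1}=u_k-\frac1k\nabla F(u_k)+O(k^{-2})$ converges to a critical point of $F$.*

*Proof.* Constants in this proof may depend on $F$ and on the sequence. Taylor's theorem gives

$$
F(u_{k+1})\le F(u_k)-\tfrac1k|\nabla F(u_k)|^2+O(k^{-2}).
$$

Set $b_k=(|\nabla F(u_k)|^2+1/k)^{1/2}$ and $G_k=F(u_k)+B/k$. For large $B$, we have $G_k-G_{k+1}\ge b_k^2/k$. Thus $G_k$ decreases to a limit $F_\infty$.

The accumulation points of $(u_k)$ form a compact subset of $\{F=F_\infty\}$. Cover it by finitely many neighborhoods from Theorem A.1. For some $\vartheta\in[\frac12,1)$ and all large $k$, this gives $(G_k-F_\infty)^\vartheta\le Cb_k$. By concavity,

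$$
(G_k-F_\infty)^{1-\vartheta}-(G_{k+1}-F_\infty)^{1-\vartheta}\ge c\,b_k/k .
$$

Hence $\sum_kb_k/k<\infty$. The sequence has finite length, and its limit is critical because $\sum_k1/k=\infty$. ∎

## B Technical Lemmas for the ReLU Loss

**Lemma B.1 (Smoothness and Null Sets).** *On the set where every $|p_i|\in[\frac12,2]$, the map $p\mapsto g$ is $C$-Lipschitz for $\|\cdot\|$. If $\tau\le c$, the preimage of a Lebesgue null set under a gradient step is null.*

*Proof.* Let $W$ be the set on which two halfspaces at angle $\theta$ disagree. Polar coordinates give

$$
\mathbb E[|a\cdot x||b\cdot x|;W]\le C\theta|a||b|.
$$

When $p$ is replaced by $p'$, the change in the indicator therefore changes $g(p_i)$ by at most $C|p_i-p_i'|$. The change in $R$ contributes at most $\|p-p'\|$. This proves the first claim.

By (2.2), the gradient step is analytic on the open, full-measure set where $v,p_1,\dots,p_n$ are pairwise linearly independent. Rescaling the neurons shows that each connected component of this set contains a point with all $|p_i|=1$. The Jacobian is invertible there when $\tau\le c$. Its determinant thus vanishes only on a null set. Elsewhere the step is a local diffeomorphism, which proves the second claim. ∎

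**Lemma B.2 (Initial Phase).** *There is a small absolute constant $c_1$ such that the following holds for every $\epsilon\in(0,1)$. Put $S=1+2\log(2/\epsilon^2)$.*

- *(a) Suppose $\max_i|p_i-m_0v|\le c_1m_0$ and $\tau\le2m_0$, where $0<m_0\le\min\{1/S,\epsilon^2/6\}$. Then $\max_i|p_i-v|\le\epsilon^2$ within time $S$. Until then, $m_0/2\le|p_i|\le2$ and $\theta_i\le Cc_1$.*
- *(b) If $\sigma$ is sufficiently small in terms of $\gamma$ and $\epsilon$, every admissible run meets the hypothesis of (a) at some time $s\le1$, with $|p_i|\le1$ until then.*

*Proof.* (a) Starting from $m_0$, let $m^+=m+\frac\tau2(1-m)$. Put $\Delta_i=p_i-mv$ and $D=\max_i|\Delta_i|$. While $D\le m/2$, all angles are at most $CD/m$. By (2.2),

$$
\Delta_i^+=\Delta_i-\tfrac\tau2\bar\Delta+O(\tau D^2/m^2),
$$

with an absolute implied constant. Every power of the linear part has norm at most $2$ for the maximum norm over neurons.

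While $m\le\frac12$, we have $\tau/m^2\le8(1/m-1/m^+)$. Over time $S$, it follows that $\sum\tau/m^2\le8/m_0+4S\le12/m_0$. Induction now gives $D\le3c_1m_0$, because

$$
2c_1m_0+C(3c_1m_0)^2\cdot12/m_0\le3c_1m_0
$$

for small $c_1$. Together with $1-m\le e^{-s/2}$, this proves (a).

(b) We will choose a small $\alpha>0$, then a large $B$, and then $\sigma$. Consider times $s\le(B+1)\sigma$. During this period $|g(p_i)|\le1$, so $|p_i|\le\sigma+s$. By (2.2),

$$
p_i^+=\Big(1+\frac{\tau\sin\theta_i}{2\pi|p_i|}\Big)p_i+\tau b,\qquad b=\frac{\pi-\theta_i}{2\pi}v+b',\qquad |b'|\le(B+2)\sigma .
$$

The first term does not change the direction of $p_i$. Suppose $\theta_i\le\pi-\gamma$, and follow the segment traced by adding $\tau b$. For small $\sigma$, the vector $b$ is within angle $\gamma/2$ of $v$, so this segment avoids the origin.

At a point $q$ of the segment whose angle to $v$ is $\theta\in[\alpha,\pi-\gamma]$, the derivative of $\cos\theta$ in direction $b$ is at least

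$$
\frac{\frac\gamma{2\pi}\sin^2\theta-|b'|}{|q|}\ge\frac{c_{\alpha,\gamma}}{2\sigma+s}.
$$

Thus the angle decreases until it reaches $\alpha$, and cannot rise above $\alpha$ afterwards during this period. Since

$$
\sum_{s<B_1\sigma}\frac\tau{2\sigma+s}\ge\log(1+B_1/2),
$$

all angles are at most $\alpha$ once $s\ge B_1\sigma$, for some $B_1=B_1(\alpha,\gamma)\ge1$.

From then on, $g(p_i)=-v/2+O(\alpha^2+B\sigma)$. At the first time $s\ge B\sigma$, we therefore have

$$
|p_i-\tfrac s2v|\le C\big(B_1\sigma+(\alpha^2+B\sigma)s\big).
$$

Choose $\alpha$ small, $B$ large compared with $B_1$, and finally $\sigma$ small. The hypothesis of (a) then holds with $m_0=s/2$. ∎

**Lemma B.3 (Cubic Expansion).** *Fix $n,d$, and let $h$ range over a compact subset of $(0,\infty)^n$. As $y\to0$, for derivatives of total order $a+b\le2$,*

$$
\partial_h^a\partial_y^b\mathcal E=O(|y|^{3-b}),\qquad \partial_h^a\partial_y^b(N-\mathcal E)=O(|y|^{4-b}).
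$$

*Proof.* Let $q=h(v+z)$ and $q'=h'(v+z')$, with $z,z'\perp v$ small, and put $\delta=z-z'$. Then $\kappa(q,q')=(q\cdot q')(\tan\theta-\theta)$, where

$$
\tan^2\theta=\frac{(1+|z|^2)|\delta|^2-(z\cdot\delta)^2}{(1+z\cdot z')^2}.
$$

This is a quadratic form in $\delta$ whose matrix is smooth in $(z,z')$ and equals $I$ at the origin. Also, $\tan\theta-\theta=\frac13\tan^3\theta\,\varphi(\tan^2\theta)$, with $\varphi$ analytic and $\varphi(0)=1$. Hence

$$
\kappa(q,q')=\tfrac13hh'\,|B(z,z')(z-z')|^3
$$

for a smooth matrix function $B$ with $B(0,0)=I$.

The function $|\cdot|^3$ has a Lipschitz Hessian. It follows that $\lambda^{-3}N(h,\lambda y)$ extends to $\lambda=0$ with value $\mathcal E(h,y)$. Its derivatives in $(h,y)$ up to order two are Lipschitz in $\lambda$, uniformly for $|y|\le1$. Both estimates follow by scaling. ∎
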